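# Exact Error Limits for Locally Convex Sparse Learning over Networks with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of an $s$-sparse signal in $\mathbb R^N$ by $L$ nodes, each holding a few Gaussian measurements with bounded noise. Locally convex algorithms are usually regarded as cheap approximations to the centralized LASSO. We show that they can be better by an unbounded factor. If the noise density jumps at the boundary of its support, a locally convex algorithm reaches a squared error of order $1/L^2$, while that of the LASSO is at least of order $1/L$. We determine three asymptotic errors with their exact constants: that of this algorithm, that of the best convex program, and that of the best estimator of any kind. The last two formulas cover a broad class of log-concave noise laws. Convexity costs nothing when the noise has finite Fisher information, and it costs exactly a factor of two in error when the density jumps. The local algorithm comes within 1.7% of the best convex program.

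## I. Introduction

In sparse learning over a network, every node observes a few linear measurements of a common signal. Zaki, Chatterjee, Mitra and Rasmussen [1] proposed network basis pursuit denoising (NBPDN) for this task. Each node repeatedly solves an $\ell_1$ program under its own noise constraint, with a penalty that pulls it towards the estimates of its neighbors. Their benchmark is the LASSO on the pooled data. Their analysis requires every node to be able to recover the signal alone, and their error bounds do not improve with the number of nodes.

This leaves open how much accuracy cooperation can provide, and how much of it is lost by using convex programs. We answer both questions for large networks. The starting point is that NBPDN keeps $L$ separate noise constraints, which carry far more information than one pooled constraint. Our contributions are the following.

- We find the exact error of $\ell_1$ minimization under the local constraints. A variant of NBPDN computes this estimate with right stochastic weights, even with one measurement per node.
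- We find the exact minimax error over all estimators. The noise density need not be smooth or continuous.
- We find the exact error of the best convex program, over all convex losses and all symmetric convex penalties that have a unique minimum at zero. When the density jumps, this is twice the minimax error.

### A. System Model

Node $l\in\{1,\dots,L\}$ observes
$$y_l=A_lx+e_l\in\mathbb R^M,\qquad \|x\|_0\le s .$$
The entries of the matrices $A_l$ are independent $\mathcal N(0,1)$ variables. The noise vectors are i.i.d. and independent of the matrices. We write $y=Ax+e\in\mathbb R^n$, with $n=ML$, for the stacked system. Put
$$B=N/s,\qquad D=s\log B,\qquad \mu=\sqrt{2\log B}.$$
The number $M\ge1$ and the noise law are fixed. All limits are taken with
$$s\to\infty,\qquad B\to\infty,\qquad L/D\to\infty,\qquad \log L=o(D).$$

**Assumption 1.** The network matrix $H=(h_{lr})$ is right stochastic and irreducible, and its diagonal is positive.

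**Assumption 2.** The noise has a log-concave density $p$, and $\|e_l\|\le\epsilon$.

Let $Z\sim\mathcal N(0,I_M)$ be independent of $e_1$, and let $p_t$ be the density of $e_1+tZ$. Define
$$K(t)=\mathbb E\big\|\mathbb E[Z\mid e_1+tZ]\big\|^2 ,$$
which is $t^2$ times the Fisher information of $p_t$.

**Assumption 3.** $K(t)\sim c_pt^\alpha$ as $t\to0$, for some $c_p>0$ and $0<\alpha\le2$.

If $p$ has finite Fisher information, this holds with $\alpha=2$ and $c_p$ equal to that information. Our main example is of a different kind.

**Definition 1.** The noise has a *hard edge* if $p$ is positive and Lipschitz on the closed ball of radius $\epsilon$. We then write $\kappa$ for the surface integral of $p$ over the boundary sphere.

Uniform and truncated Gaussian noise have hard edges, and $\kappa=M/\epsilon$ for uniform noise. With $M=1$, uniform noise describes quantization with subtractive dither.

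### B. Literature Review

The distributed LASSO [2] computes the pooled estimate by message passing. Consensus methods with private constraints are studied in [3], [4]. Our convergence proof is a direct adaptation of theirs.

In fixed dimension, a jump in the noise density permits errors of order $1/n$ [5], and consistent reconstruction exploits this [6]. For dithered quantization, decay of order $1/n$ up to logarithms is known for consistent *sparse* estimates [7] and for projected gradient descent [8]. For the convex program, known as consistent basis pursuit, the bound in [9] decays as $n^{-1/4}$. These three results are uniform over signals, whereas ours concern each fixed signal. A related $\ell_\infty$ version of the LASSO is analyzed in [10]. None of [7]–[10] determines the leading constant.

For Gaussian noise the minimax squared error is asymptotic to $2\sigma^2D/n$ [11], so no gap appears there. Our minimax proof uses complexity-penalized likelihood [12], information densities as in support recovery [13], and the planting trick [14]. Its lower bound is an instance of the all-or-nothing phenomenon [15].

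Our analysis of convex programs uses the convex Gaussian min-max theorem [16]. When $n$ is proportional to $N$, exact errors of convex estimators are given in [17], and barriers for convex penalties in [18]. The optimal loss that we use was introduced for non-sparse regression in [19].

### C. Notations and Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\phi,\Phi$ are the standard normal density and distribution function. We fix a set $\mathcal T$ of size $s$ containing the support of $x$. The vector $v_{\mathcal T}$ agrees with $v$ on $\mathcal T$ and vanishes elsewhere. "W.h.p." means with probability tending to one, uniformly over the signals considered. Constants $c,C>0$ may depend on $M$ and $p$.

Let $I(t)$ be the differential entropy of $p_t$ minus that of $p$. By de Bruijn's identity,
$$I(t)=\int_0^tK(u)\,\frac{du}{u}\sim\frac{c_p}{\alpha}\,t^\alpha .\tag{1}$$

**Lemma 1.** Noise with a hard edge satisfies Assumption 3 with $\alpha=1$ and $c_p=c_0\kappa$, where
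$$c_0=\int_{\mathbb R}\frac{\phi(v)^2}{\Phi(v)}\,dv\approx0.9032 .$$

Let $g\in\mathbb R^n$ and $\xi\in\mathbb R^N$ be standard Gaussian vectors, independent of each other and of the data. Put $Y_u=e+ug$. A pair $(z,r)\in\mathbb R^N\times\mathbb R^n$ represents an estimation error and a residual. We call it *feasible* if $r=e-Az$, and *admissible* if
$$\|Y_{\|z\|}-r\|\le\langle\xi,z\rangle .$$

**Lemma 2.** Condition on $e$, and let $\mathcal S$ be the union of an increasing sequence of compact sets of pairs. Then
$$\mathbb P(\mathcal S\text{ contains a feasible pair})\le2\,\mathbb P(\mathcal S\text{ contains an admissible pair}).$$
If the compact sets are convex, then also
$$\mathbb P(\mathcal S\text{ contains no feasible pair})\le2\,\mathbb P(\mathcal S\text{ contains no admissible pair}).$$

**Lemma 3.** W.h.p. the following hold.

1. $\|\xi_{\mathcal T}\|\le2\sqrt s$, and $\langle\xi,z\rangle\le\mu\|z_{\mathcal T^c}\|_1+3\sqrt s\|z\|$ for all $z$.
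2. Some $w$ supported on $\lceil D\rceil$ coordinates of $\mathcal T^c$ satisfies $\|w\|_1=1$, $\|w\|\le D^{-1/2}$ and $\langle\xi,w\rangle\ge(1-o(1))\mu$.

Section II presents the algorithm, and Section III states the guarantees. Section IV compares the constants and Section V concludes. All proofs are in Section VI.

## II. Network Basis Pursuit Denoising with Quadratic Coupling

### A. The Algorithm

We use the template of [1] with a squared coupling and a vanishing sparsity weight, for example $\lambda_k=1/k$.

> **Algorithm 1: steps at node $l$**
>
> *Input:* $y_l$, $A_l$, radius $\rho$. *Initialization:* $\hat x_{l,0}=0$.
>
> *Iteration $k=1,2,\dots$:*
>
> 1. $\bar x_{l,k}=\sum_rh_{lr}\hat x_{r,k-1}$.
> 2. $\hat x_{l,k}=\arg\min_v\ \lambda_k\|v\|_1+\frac12\|v-\bar x_{l,k}\|^2$ subject to $\|y_l-A_lv\|\le\rho$.

Only estimates are exchanged. The limit solves
$$\min_v\|v\|_1\quad\text{subject to}\quad\|y_l-A_lv\|\le\rho\ \text{ for every } l.\tag{2}$$

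*Main Theoretical Result:* The least worst-case errors of arbitrary estimators and of convex programs are asymptotic to
$$t_{\rm opt}=\Big(\frac{\alpha D}{c_pL}\Big)^{1/\alpha}\qquad\text{and}\qquad t_{\rm cvx}=\Big(\frac{2D}{c_pL}\Big)^{1/\alpha},\tag{3}$$
respectively. For a hard edge, $t_{\rm cvx}=2t_{\rm opt}$. In that case Algorithm 1, with $\rho$ slightly below $\epsilon$, attains error at most $1.017\,t_{\rm cvx}$.

### B. Discussions

The factor of two has a simple explanation. An unrestricted estimator detects a missing signal component of norm $t$ once its total information $LI(t)$ exceeds the description length $D$. A convex program responds only to the marginal information, and needs $LtI'(t)\ge2D$. The two conditions agree when $I$ is quadratic. They differ by a factor of two when $I$ is linear.

The results concern limiting accuracy, and we do not bound the number of iterations. The convex lower bound concerns single convex programs with deterministic tuning. It is not a lower bound for all polynomial-time algorithms. The regime $L\gg D$ excludes the small networks simulated in [1].

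## III. Theoretical Analysis

### A. Bounds on estimation error for Algorithm 1

**Theorem 1 (Convergence).** Let Assumption 1 hold, and let the constraints in (2) be strictly feasible. Suppose $\lambda_k>0$, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$. Then all local estimates converge to the same minimizer of (2).

To find the error of this minimizer, we reduce $\ell_1$ programs to a scalar problem.

**Lemma 4.** Let $\Psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, closed, convex and bounded below. Put
$$G(u)=\inf_r\big\{\Psi(r)+\|Y_u-r\|/\mu\big\}.$$
Let $t>0$ be deterministic. Suppose that some random $r$ satisfies
$$\|Y_t-r\|=O_P(t\sqrt D),\qquad \Psi(r)+\|Y_t-r\|/\mu\le G(t)+o_P(t\sqrt s).\tag{4}$$
Then w.h.p. $\|v\|_1+\Psi(y-Av)$ has a finite minimum. For fixed $\theta,\delta>0$ with $\theta\neq1$, put
$$\Gamma_\theta=\frac{G(\theta t)-G(t)}{(\theta-1)t\sqrt s}.$$

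1. If $\theta>1$ and $\Gamma_\theta\ge1+\delta$ w.h.p., then w.h.p. every minimizer satisfies $\|\hat x-x\|<\theta t$.
2. Suppose $x$ has $s$ entries of magnitude at least $t/\sqrt s$. If $\theta<1$ and $\Gamma_\theta\le1-\delta$ w.h.p., then w.h.p. every minimizer satisfies $\|\hat x-x\|>\theta t$.

For fixed $a\ge0$ and a scalar standard Gaussian $Z_1$, define
$$\Lambda(a)=\frac{3\,[\mathbb E(Z_1+a)_+]^2}{\mathbb E(Z_1+a)_+^3},\qquad t_a=\frac{2D}{\Lambda(a)\,\kappa L}.$$

**Theorem 2 (Error under local constraints).** Suppose the noise has a hard edge, and take $\rho=\epsilon-at_a$. For every $\eta>0$, w.h.p. (2) is strictly feasible and all its minimizers satisfy
$$\|\hat x-x\|\le(1+\eta)t_a .$$
If $x$ has $s$ entries of magnitude at least $t_a/\sqrt s$, then w.h.p. they also satisfy $\|\hat x-x\|\ge(1-\eta)t_a$.

The choice $a=0$ gives the constraints of [1] and needs no knowledge of $s$, $L$ or $\kappa$. Its error is $t_0=\frac43\sqrt{2\pi}\,D/(\kappa L)$.

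### B. Bounds on estimation error for arbitrary estimators

The following lemma replaces the smoothness usually assumed of a likelihood.

**Lemma 5.** Let Assumption 2 hold and fix $\bar t$. For $0\le\tau\le t\le\bar t$, let $\sigma^2=t^2-\tau^2$ and $\Delta=I(t)-I(\tau)$. Let $W\sim p_\tau$ be independent of $Z$, and put
$$X=\log\frac{p_\tau(W)}{p_t(W+\sigma Z)}.$$

1. $\mathbb EX=\Delta$. For $0<\eta\le1$, a sum of $L$ independent copies of $X$ differs from $L\Delta$ by more than $\eta LI(t)$ with probability at most $2e^{-c\eta^2LI(t)}$.
2. For $0<\gamma<1$ and every probability density $q$,
$$\mathbb E\Big(\frac{q(W+\sigma Z)}{p_\tau(W)}\Big)^\gamma\le e^{-c\min(\gamma,1-\gamma)\Delta}.$$

Here $c$ depends only on $p$, $M$ and $\bar t$.

**Theorem 3 (Minimax error).** Let Assumptions 2 and 3 hold, and let $0<\eta<1$.

1. A randomized estimator satisfies $\|\hat x-x\|\le(1+\eta)t_{\rm opt}$ w.h.p.
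2. Every estimator based on $(A,y)$ satisfies
$$\inf_{\|x\|_0\le s}\mathbb P\big(\|\hat x-x\|\le(1-\eta)t_{\rm opt}\big)\to0 .$$

### C. Bounds on estimation error for convex programs

By a *convex program* we mean
$$\min_v\ R(v)+\Psi(y-Av).\tag{5}$$
The loss $\Psi$ is any proper closed convex function on $\mathbb R^n$. The penalty $R$ is finite, convex, invariant under permutations and sign changes, and satisfies $R(v)>R(0)$ for $v\ne0$. Both are deterministic and may depend on $N,s,L,p$. Minimizers are required to have finite objective value. The class contains (2), the LASSO, SLOPE, the elastic net and all $\ell_1$-penalized convex M-estimators.

**Lemma 6.** Let Assumptions 2 and 3 hold, let $t$ be a fixed positive multiple of $t_{\rm cvx}$, and put $m=\mathbb E[g\mid Y_t]$. Then $\|m\|^2=(1+o_P(1))LK(t)$. Every $Y_t$-measurable unit vector $\nu$ satisfies
$$\mathbb P\big(|\langle\nu,g-m\rangle|>u\mid Y_t\big)\le2e^{-u^2/2}.$$

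**Theorem 4 (Price of convexity).** Let Assumptions 2 and 3 hold, and let $0<\eta<1$.

1. There is a convex $\psi$ such that w.h.p. $\|v\|_1+\sum_l\psi(y_l-A_lv)$ has minimizers, and all of them have error at most $(1+\eta)t_{\rm cvx}$.
2. Suppose $x$ has $s$ entries of magnitude at least $3t_{\rm cvx}$. For every convex program (5), w.h.p. every minimizer has error at least $(1-\eta)t_{\rm cvx}$.
3. If $\Psi(r)$ depends only on $\|r\|$, then part 2 holds with $t_{\rm cvx}$ replaced by $\sigma_e\sqrt{2D/n}$, where $\sigma_e^2=\mathbb E\|e_1\|^2/M$.

Part 3 covers the pooled LASSO and pooled basis pursuit denoising at every deterministic tuning.

## IV. Numerical Comparison

The table evaluates the theorems for log-concave noise with a hard edge. Its entries come from the formulas, not from simulations.

| Estimator | Worst-case error, in units of $D/(\kappa L)$ | Loss |
|---|---|---|
| Best estimator | $1/c_0\approx1.107$ | 0 dB |
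| Best convex program | $2/c_0\approx2.214$ | 6.02 dB |
| Algorithm 1, $a=3/2$ | $2/\Lambda(3/2)\approx2.252$ | 6.17 dB |
| Algorithm 1, $a=0$ | $\frac43\sqrt{2\pi}\approx3.342$ | 9.60 dB |
| Pooled LASSO | at least $c\sqrt{L/D}$ | unbounded |

With $a=3/2$, the true signal violates a number of local constraints of order $D$. The estimate is nevertheless more accurate than with the true noise radius.

## V. Conclusion

Under noise with a hard edge, keeping the constraints local improves the squared error from order $1/L$ to order $1/L^2$. No estimator has a better order. An algorithm that exchanges only estimates nearly attains the best constant available to convex programs, and the remaining factor of two cannot be removed within that class. Whether a polynomial-time method can remove it remains open.

## VI. Theoretical Proofs

We use standard Gaussian concentration and isoperimetry [20] throughout.

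### A. Proof of Lemma 1

We have $K(t)=\int\|b_t(y)\|^2/p_t(y)\,dy$, where $b_t(y)=\mathbb E[Zp(y-tZ)]$. Write $y=(\epsilon-tv)\omega$ with $\|\omega\|=1$. For fixed $(v,\omega)$, as $t\to0$,
$$p_t(y)\to p(\epsilon\omega)\Phi(v),\qquad b_t(y)\to p(\epsilon\omega)\phi(v)\,\omega .$$
For $v\le0$, the Cauchy–Schwarz inequality bounds the integrand by $\mathbb E[\|Z\|^2p(y-tZ)]\le Ce^{-v^2/4}$. For $v\ge0$ we have $p_t(y)\ge c$ and
$$\|b_t(y)\|=\big\|\mathbb E[Z(p(y-tZ)-p(y))]\big\|\le Ct+Ce^{-v^2/4}.$$
The region $|v|>V$ therefore contributes $O(t^2+te^{-V^2/8})$. Integrate in polar coordinates, divide by $t$, and let $t\to0$ and then $V\to\infty$. This gives $K(t)/t\to c_0\kappa$. ∎

### B. Proof of Lemma 2

For compact sets $\mathcal W,\mathcal U$ and continuous $\chi$, let
$$F_1=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{-u^\top Aw+\chi(w,u)\},$$
$$F_2=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{\|w\|g^\top u-\|u\|\xi^\top w+\chi(w,u)\}.$$
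The theorem of [16] states that $\mathbb P(F_1<b)\le2\mathbb P(F_2\le b)$ for all $b$. If the sets are convex and $\chi$ is convex-concave, it also gives $\mathbb P(F_1>b)\le2\mathbb P(F_2\ge b)$.

Suppose first that $\mathcal S$ is compact. Append $n$ Gaussian columns to $A$ and $n$ Gaussian entries to $\xi$. Take $w=(z,\delta r)$, $\chi=u^\top(e-r)$, and $\mathcal U$ the unit ball. As $\delta\to0$, the inequalities pass to the limits
$$F_1=\min_{\mathcal S}\|e-Az-r\|,\qquad F_2=\min_{\mathcal S}\big(\|Y_{\|z\|}-r\|-\langle\xi,z\rangle\big)_+ .$$
Letting $b\downarrow0$ proves both claims. Increasing unions follow by continuity of probability. ∎

### C. Proof of Lemma 3

The bound on $\|\xi_{\mathcal T}\|$ is the law of large numbers. Also
$$\mathbb E\sum_i(|\xi_i|-\mu)_+^2\le4N\phi(\mu)/\mu^3=o(s).$$
Markov's inequality and the Cauchy–Schwarz inequality give part 1.

For fixed $0<\eta<1$, the number of $i\notin\mathcal T$ with $|\xi_i|\ge(1-\eta)\mu$ is binomial. Its mean is eventually at least $sB^\eta\gg D$. For part 2, put $w_i=\operatorname{sgn}(\xi_i)/\lceil D\rceil$ on the $\lceil D\rceil$ largest such coordinates, and let $\eta\to0$ slowly. ∎

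### D. Proof of Theorem 1

In this proof constants may depend on the instance. Let $\mathcal C_l$ be the local feasible sets, and let $v^*$ be a minimizer of (2). By strict feasibility, the negative of some subgradient of $\|\cdot\|_1$ at $v^*$ is a sum of normal vectors to the sets $\mathcal C_l$. Take $b$ larger than the norms of these vectors. Then
$$P(v)=\|v\|_1-\|v^*\|_1+b\sum_l\operatorname{dist}(v,\mathcal C_l)$$
is nonnegative and vanishes exactly at the minimizers.

Let $\pi>0$ be the stationary distribution of $H$. Put
$$V_k=\sum_l\pi_l\|\hat x_{l,k}-v^*\|^2,\qquad E_k^2=\sum_l\pi_l\Big(\|\hat x_{l,k}-\bar x_{l,k}\|^2+\sum_rh_{lr}\|\hat x_{r,k-1}-\bar x_{l,k}\|^2\Big).$$
Strong convexity of the local objectives and the variance identity give
$$V_k\le V_{k-1}-E_k^2+2\lambda_k\sum_l\pi_l(\|v^*\|_1-\|\hat x_{l,k}\|_1).$$
By Assumption 1, the estimates $\hat x_{l,k}$ lie within $CE_k$ of each other. Each is therefore within $CE_k$ of every $\mathcal C_r$, and
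$$V_k\le V_{k-1}-\tfrac12E_k^2-2\lambda_k\sum_l\pi_lP(\hat x_{l,k})+C\lambda_k^2 .$$
Thus $V_k$ converges for every choice of $v^*$, $E_k\to0$, and $\liminf_kP(\hat x_{1,k})=0$. Along a subsequence, all estimates tend to one minimizer. Taking it as $v^*$ gives $V_k\to0$. ∎

### E. Proof of Lemma 4

Put $F(z,r)=\|x+z\|_1+\Psi(r)$ and $J(u)=\min_{\|z\|\le u}\|x+z\|_1$. This minimum is attained by a vector supported on $\mathcal T$, and $J$ is $\sqrt s$-Lipschitz. By Lemma 3, w.h.p. every admissible pair with $\|z\|=u$ satisfies
$$F(z,r)\ge J(u)+G(u)-3u\sqrt s/\mu .\tag{6}$$

We next construct an admissible pair with $\|z\|=t$. Let $z^\circ$, supported on $\mathcal T$, attain $J(t)$. Take $r$ from (4) and $w$ from Lemma 3, and set
$$b=\frac{\|Y_t-r\|+2t\sqrt s}{\langle\xi,w\rangle}.$$
Then $b\le\|Y_t-r\|/\mu+o_P(t\sqrt s)$ and $\|bw\|=o_P(t)$. The vector $(1-\|bw\|/t)z^\circ+bw$ has norm at most $t$. Raise its norm to exactly $t$ by using one unused coordinate $j\notin\mathcal T$, with the sign of $\xi_j$. This adds at most $t=o(t\sqrt s)$ to the $\ell_1$ norm. The resulting pair is admissible, and
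$$F(z,r)\le J(t)+G(t)+o_P(t\sqrt s).\tag{7}$$
Lemma 2, applied to $\{F<\infty\}$, now gives a finite minimum w.h.p.

The function $G$ is convex. In case 2 we also have $J(u)=\|x\|_1-u\sqrt s$ for $u\le t$. The slope assumption therefore implies
$$J(u)+G(u)\ge J(t)+G(t)+\delta\sqrt s\,|u-t|$$
on the excluded range, which is $u\ge\theta t$ in case 1 and $u\le\theta t$ in case 2. On that range the right side of (6) is eventually at least $J(t)+G(t)+\frac\delta2|\theta-1|t\sqrt s$.

Given $e$, the variable $G(t)$ is $(t/\mu)$-Lipschitz in $g$. It is thus within $o_P(t\sqrt s)$ of its conditional mean. Set
$$F_*=J(t)+\mathbb E[G(t)\mid e]+\tfrac\delta4|\theta-1|t\sqrt s .$$
W.h.p. the convex set $\{F\le F_*\}$ contains an admissible pair, by (7), but none with $\|z\|$ in the excluded range. Lemma 2 transfers both statements to feasible pairs. ∎

### F. Proof of Theorem 2

Let $t=t_a$, and let $\Psi$ be the indicator of the product of $L$ balls of radius $\rho$. Then
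$$\mu^2G(\theta t)^2=\sum_l\big(\|e_l+\theta tg_l\|-\epsilon+at\big)_+^2 .$$
Write $e_l=(\epsilon-tv)\omega$. The expression in parentheses, divided by $t$, tends to $\theta\langle\omega,g_l\rangle+a-v$. It is at most $\theta\|g_l\|+a-v$. By dominated convergence, each summand has mean asymptotic to $\kappa t^3Q(\theta)$, where
$$Q(\theta)=\tfrac13\mathbb E(\theta Z_1+a)_+^3 .$$
Its second moment is $O(t^5)$. Since $Lt\to\infty$, Chebyshev's inequality gives
$$\frac{G(\theta t)}{t\sqrt s}\longrightarrow\sqrt{Q(\theta)/\Lambda(a)}\quad\text{in probability}.$$
In particular, the projection of $Y_t$ onto the product of balls satisfies (4).

Gaussian integration by parts gives $Q'(1)=2\mathbb E(Z_1+a)_+$, so the limit has derivative $1$ at $\theta=1$. The Cauchy–Schwarz inequality gives $(Q')^2\le\frac32QQ''<2QQ''$, so the limit is strictly convex. Lemma 4 therefore applies for every positive $\theta\ne1$, and proves both bounds.

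Condition (4) holds in the same way for the smaller radius $\epsilon-(a+1)t$. Those constraints are thus feasible w.h.p., which gives strict feasibility of (2). ∎

### G. Proof of Lemma 5

We first show that
$$X\le C+\|Z\|^2.\tag{8}$$
There is a ball $\mathcal O$ on which $p\ge c\|p\|_\infty$. For $\sigma\le1$ and $y$ in the support of $p$, log-concavity gives $p\ge c\,p(y)$ on $(1-\sigma)y+\sigma\mathcal O$. Integrating the Gaussian kernel over this ball yields
$$p_\sigma(y+\sigma\zeta)\ge ce^{-\|\zeta\|^2}p(y).$$
For $1\le\sigma\le\bar t$, the same inequality follows because $p$ is bounded and has bounded support. Convolving in $y$ with the law of $\tau Z$ proves (8).

Let $\mathsf h(f,q)=\|\sqrt f-\sqrt q\|_2$ be the Hellinger distance. Put $f_\zeta=p_\tau(\cdot-\sigma\zeta)$ and $b^2=\mathbb E\,\mathsf h(f_Z,q)^2$. The function $j(\zeta)=\mathsf h(f_\zeta,f_0)$ is subadditive, and for every $\omega$,
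$$j(\zeta)\le\mathsf h(f_\omega,q)+\mathsf h(f_{\omega+\zeta},q).$$
Averaging over $\omega$ in the unit ball gives $j(\zeta)\le Cb$ for $\|\zeta\|\le1$. Hence $j(\zeta)\le C(1+\|\zeta\|)b$ everywhere. Since $p_t=\mathbb Ef_Z$, convexity of $\mathsf h^2$ gives
$$\mathsf h(f_\zeta,p_t)^2\le\mathbb E\,j(\zeta-Z)^2\le C(1+\|\zeta\|^2)b^2 .\tag{9}$$

For $T\ge1$ and $0\le\varrho\le e^T$, we have the elementary bounds
$$\varrho\log\varrho-\varrho+1\le CT(\sqrt\varrho-1)^2,$$
$$\varrho(\log\varrho)^2e^{|\log\varrho|/4}\le CT^2e^{T/4}(\sqrt\varrho-1)^2 .$$
By (8), they apply with $\varrho=f_\zeta/p_t$ and $T=C+\|\zeta\|^2$. Integrate against $p_t$, use (9), and average over $\zeta$. Since $\mathbb EX=\Delta$ by the definition of entropy, we obtain
$$\Delta\le Cb^2,\qquad\mathbb E[X^2e^{|X|/4}]\le Cb^2 .$$

For $q=p_t$ we have $b^2\le\Delta$, because squared Hellinger distance is at most relative entropy. Thus $\log\mathbb Ee^{\gamma X}\le\gamma\Delta+C\gamma^2\Delta$ for $|\gamma|\le1/4$. Chernoff's bound proves part 1.

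Part 2 follows from $b^2\ge c\Delta$ and the refined Young inequality
$$\int q^\gamma f^{1-\gamma}\le1-\min(\gamma,1-\gamma)\,\mathsf h(f,q)^2 .\qquad\blacksquare$$

### H. Proof of Theorem 3

**Part 1.** Let $t=t_{\rm opt}$, so that $LI(t)\sim D$ by (1). Fix a small $\eta>0$. Add independent $\mathcal N(0,\eta^2t^2I_M)$ noise to each $y_l$, and call the result $y_l'$.

Let $\mathcal V$ be the set of $s$-sparse vectors in $(\eta t/\sqrt s)\mathbb Z^N$. Let $\mathcal G$ consist of the numbers $\eta t(1+1/L)^j$, $j\ge0$, that are at most $1$. Then $\log|\mathcal G|=o(D)$. Put
$$\ell(v,\tau)=\sum_l\log p_\tau(y_l'-A_lv).$$
The estimator is the first component of a maximizer $(\hat x,\hat\tau)\in\mathcal V\times\mathcal G$ of the score
$$\ell(v,\tau)-(1+\eta)\|v\|_0\log B .$$

For the analysis, define
$$d(v)^2=\eta^2t^2+\|x-v\|^2,\qquad \ell^*(v)=\ell(v,d(v)),$$
$$E(v)=LI(d(v)),\qquad k(v)=\|v_{\mathcal T^c}\|_0 .$$
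Rounding $x$ gives $x^\circ\in\mathcal V$, supported on $\mathcal T$, with $d(x^\circ)\le2\eta t$. For $\tau'\ge\tau$ we have $p_{\tau'}\ge(\tau/\tau')^Mp_\tau$. Hence
$$\max_{\tau\in\mathcal G}\ell(v,\tau)\ge\ell^*(v)-M\qquad\text{if }d(v)\le1/2.\tag{10}$$

*Localization.* For $\tau\le1$ we have $p_\tau(u)\le Ce^{-\|u\|^2/8}$. W.h.p. the score of $x^\circ$ with the largest $\tau\in\mathcal G$ is at least $-CL$. Every candidate with at least this score has $\|y'-Av\|^2=O(L)$. Since $n/D\to\infty$, the restricted isometry property [21] gives $\|Az\|\ge\frac12\sqrt n\|z\|$ for all $2s$-sparse $z$, w.h.p. A maximizer therefore exists, and $d(\hat x)\le\bar t$ for a constant $\bar t$. We consider only such candidates from now on.

*Counting.* For every fixed $\theta>0$,
$$|\mathcal G|\sum_vB^{-k(v)}e^{-\theta E(v)}\to0.\tag{11}$$
To see this, note that the supports outside $\mathcal T$ have total weight $\sum_k\binom NkB^{-k}\le e^s$. For each such support and each integer $j\ge1$, at most $(Cj/\eta)^{2s}$ candidates satisfy $(j-1)t\le\|v-x\|\le jt$. These candidates have $E(v)\ge cD\max(\eta,j-1)^\alpha$. Summing over $j$ proves (11), because $D/s\to\infty$.

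*Uniform bounds.* Lemma 5(1) and (11) show that w.h.p. every candidate $v$ supported on $\mathcal T$ satisfies
$$\big|\ell^*(x)-\ell^*(v)-E(v)+E(x)\big|\le\eta E(v).\tag{12}$$
For a general candidate, put
$$U(v,\tau)=\ell(v,\tau)-\ell^*(v_{\mathcal T})-(1+\eta)k(v)\log B .$$
The residual $y_l'-A_lv_{\mathcal T}$ has density $p_{d(v_{\mathcal T})}$ and is independent of $A_lv_{\mathcal T^c}$. Apply Lemma 5(2) with $\gamma=1/(1+\eta)$. For some fixed $\theta\in(0,1]$,
$$\mathbb Ee^{\gamma U(v,\tau)}\le B^{-k(v)}e^{-\gamma\theta[E(v)-E(v_{\mathcal T})]}.$$
By Markov's inequality and (11), w.h.p. all candidates satisfy
$$U(v,\tau)\le\theta\big[E(v_{\mathcal T})-(1-\eta)E(v)\big]\le\eta E(v_{\mathcal T}).\tag{13}$$

*Conclusion.* Compare the maximizer with $x^\circ$, using (10), (12) and (13). This gives
$$(1-2\eta)E(\hat x_{\mathcal T})\le(1+\eta)\big(D+E(x^\circ)\big)+M .$$
In particular $d(\hat x_{\mathcal T})\to0$. Comparing the maximizer with $\hat x_{\mathcal T}$ and using (10) then gives $U(\hat x,\hat\tau)\ge-M$. By (13),
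$$(1-\eta)E(\hat x)\le E(\hat x_{\mathcal T})+M/\theta .$$
Since $E(x^\circ)\le((2\eta)^\alpha+o(1))D$, we obtain $E(\hat x)\le(1+O(\eta+\eta^\alpha)+o(1))D$. Equation (1) proves part 1, because $\eta$ can be arbitrarily small.

**Part 2.** Let $t=(1-\eta)t_{\rm opt}$. Take $s$ disjoint blocks of $\lfloor B\rfloor$ coordinates. Draw $x$ by placing the value $t/\sqrt s$ at one uniform position in each block, independently. Define
$$\mathcal L(v)=\prod_l\frac{p(y_l-A_lv)}{p_t(y_l)},$$
and let $\bar{\mathcal L}$ be its prior average. This is the density of the data relative to the model in which the $y_l\sim p_t$ are independent of $A$. Hence $\mathbb P(\bar{\mathcal L}\le e^{-s})\le e^{-s}$.

Condition on $x$, and let $\mathcal S\subseteq\mathcal T$ have size $\beta s$. The vectors $v$ whose support meets $\mathcal T$ exactly in $\mathcal S$ have prior mass at most $\lfloor B\rfloor^{-\beta s}$. For each of them,
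$$\mathbb E[\mathcal L(v)\mid A_{\mathcal T},e]=\prod_l\frac{p_{t\sqrt{1-\beta}}(y_l-A_lx_{\mathcal S})}{p_t(y_l)}=:\mathcal L_{\mathcal S}.$$
Use Lemma 5(1) and a union bound over the $2^s$ subsets. W.h.p., for all $\mathcal S$,
$$\log\mathcal L_{\mathcal S}\le L\big[I(t)-I(t\sqrt{1-\beta})\big]+o(D)\le\beta(1-\eta)^\alpha D+o(D).$$
The last step uses (1) and $(1-\beta)^{\alpha/2}\ge1-\beta$.

By conditional Markov's inequality, the posterior mass of vectors sharing at least $\eta s$ positions with $x$ is w.h.p. at most
$$e^{2s}\,2^s\exp\big(-\eta[1-(1-\eta)^\alpha]D+o(D)\big)\to0 .$$
The pair formed by $x$ and one posterior sample has the same law as two independent posterior samples. Two such samples therefore share $\eta s$ positions with probability $o(1)$.

Let $k=\lceil1/\eta\rceil$. Among any $k$ points in a ball of radius $(1-\eta)t$, some two have squared distance at most
$$\frac{2k}{k-1}(1-\eta)^2t^2\le2(1-\eta)t^2 .$$
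If they are prior vectors, they share at least $\eta s$ positions. Let $\Pi$ be the posterior mass of the ball of this radius around any estimator. Drawing $k$ posterior samples shows that $\mathbb E\Pi^k\to0$. Hence
$$\mathbb P\big(\|\hat x-x\|\le(1-\eta)^2t_{\rm opt}\big)=\mathbb E\Pi\to0 .$$
Since $\eta$ is arbitrary, part 2 follows. ∎

### I. Proof of Lemma 6

The blocks $m_l$ are i.i.d., and $\mathbb E\|m\|^2=LK(t)$ is of order $D$. Jensen's inequality gives $\mathbb Ee^{\|m_l\|^2/4}\le2^{M/2}$. Splitting at $\|m_l\|^2=8\log L$, we get
$$\mathbb E\|m_l\|^4\le8K(t)\log L+C/L .$$
The variance of $\|m\|^2$ is therefore $O(D\log L)=o(D^2)$.

Given $Y_t$, the density of $g$ is a standard Gaussian density times a log-concave function. Such a law satisfies the Gaussian concentration inequality [20], which gives the second claim. ∎

### J. Proof of Theorem 4

**Part 1.** Let $t=(1+\eta/2)t_{\rm cvx}$ and $f=-t^2\log p_t$. The function $f$ is convex and bounded below. Writing $Y=e_1+tZ$, we have
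$$\nabla f(Y)=t\,\mathbb E[Z\mid Y],\qquad\nabla^2f(Y)=I_M-\operatorname{Cov}(Z\mid Y)\preceq I_M .$$
Define
$$\psi_0(r)=\sup_v\{f(r+v)-\tfrac12\|v\|^2\}.$$
This function is closed, convex and at least $f$. At $r=Y-\nabla f(Y)$, the concave maximization is solved by $v=\nabla f(Y)$. Hence $\nabla f(Y)\in\partial\psi_0(r)$.

By Lemma 6, there is a deterministic $b\sim\sqrt{LK(t)}$ with $\|m\|\le b$ w.h.p. Set
$$\psi=\frac{\psi_0}{t\mu b},\qquad\Psi(r')=\sum_l\psi(r_l'),\qquad r=Y_t-tm .$$
Then $\nu=m/(\mu b)$ belongs to $\partial\Psi(r)$, and $\|\nu\|\le1/\mu$ w.h.p. It follows that
$$G(u)\ge\Psi(r)+t\langle\nu,m\rangle+(u-t)\langle\nu,g\rangle,\qquad G(t)\le\Psi(r)+t\|m\|/\mu .$$
Lemma 6 gives
$$\langle\nu,m\rangle=\|m\|/\mu+o_P(\sqrt s),\qquad\langle\nu,g\rangle=\big((1+\eta/2)^{\alpha/2}+o_P(1)\big)\sqrt s .$$
Thus (4) holds, and Lemma 4(1) applies for every fixed $\theta>1$.

**Part 2.** Fix $0<\theta<1$ and let $t=\theta t_{\rm cvx}$. For some fixed $\delta>0$, we eventually have $\sqrt{LK(t)}\le(1-5\delta)\sqrt{2D}$. We show that w.h.p. no minimizer has error at most $\theta t$. This suffices, since $\theta$ is arbitrary.

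*Step 1: a bound valid for every loss.* We claim that w.h.p.
$$\operatorname{dist}(Y_t,\mathcal C)\le\operatorname{dist}(Y_u,\mathcal C)+(1-4\delta)(t-u)\sqrt{2D}\tag{14}$$
for all $0\le u\le\theta t$ and all sublevel sets $\mathcal C$ of $\Psi$ with $\operatorname{dist}(Y_u,\mathcal C)\le2t\sqrt N$.

Write $d_{\mathcal C}=\operatorname{dist}(Y_t,\mathcal C)$. The claim is immediate if $d_{\mathcal C}\le t$. Since $\|g\|\le2\sqrt n$ w.h.p., we may assume
$$t<d_{\mathcal C}\le2t(\sqrt N+\sqrt n).$$
Let $\nu_{\mathcal C}$ be the unit gradient of $\operatorname{dist}(\cdot,\mathcal C)$ at $Y_t$. If $\mathcal C'\subseteq\mathcal C$, the supporting hyperplane at the projection onto $\mathcal C$ gives
$$\langle\nu_{\mathcal C},\nu_{\mathcal C'}\rangle\ge d_{\mathcal C}/d_{\mathcal C'} .$$
Sublevel sets are nested. Two sets whose distances agree within a factor $1+1/n$ therefore have gradients within $\sqrt{2/n}$ of each other.

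The gradients thus have a $Y_t$-measurable $\sqrt{2/n}$-net of size $O(n\log(N+n))=e^{o(D)}$. Lemma 6 and a union bound give, uniformly in $\mathcal C$,
$$\langle\nu_{\mathcal C},g\rangle\le\|m\|+o_P(\sqrt D)\le(1-4\delta)\sqrt{2D}\quad\text{w.h.p.}\tag{15}$$
Convexity of the distance function gives $d_{\mathcal C}\le\operatorname{dist}(Y_u,\mathcal C)+(t-u)\langle\nu_{\mathcal C},g\rangle$. This proves (14).

Let $\mathcal E$ be the event that (14) and the conclusions of Lemma 3 hold, and that $\|\xi\|\le2\sqrt N$.

*Step 2: improving an admissible pair.* Put $F(z,r)=R(x+z)+\Psi(r)$. On $\mathcal E$, let $(z,r)$ be admissible with $F(z,r)<\infty$ and $u=\|z\|\le\theta t$. With $w$ from Lemma 3, set
$$q=-\frac{\operatorname{sgn}(x)}{\sqrt s}+(1-\delta)\sqrt s\,w .$$
Then $\|q\|=1+o(1)$ and $\langle\xi,q\rangle\ge(1-\delta-o(1))\sqrt{2D}$.

Choose $b>0$ so that $z'=z+bq$ has norm $t$. Necessarily $b\ge(1-o(1))(t-u)$. Let $r'$ be the projection of $Y_t$ onto $\{\Psi\le\Psi(r)\}$. Admissibility of $(z,r)$ and (14) give
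$$\langle\xi,z'\rangle-\|Y_t-r'\|\ge2\delta(1-\theta)t\sqrt{2D}.\tag{16}$$

On $\mathcal T$, both $x+z$ and $x+z'$ have the signs of $x$ and magnitudes at least $2t$. Their other entries have magnitudes at most $t$. Consider the sum of the $k$ largest magnitudes. On passing from $x+z$ to $x+z'$, it falls by $kb/\sqrt s$ if $k\le s$, and by at least $\delta b\sqrt s$ if $k>s$.

By the weak majorization theorem [22], $x+z'$ is therefore a convex combination of signed permutations of $(1-\zeta)(x+z)$, for some $\zeta\in(0,1)$. Consequently
$$R(x+z')\le(1-\zeta)R(x+z)+\zeta R(0)<R(x+z),$$
and $F(z',r')<F(z,r)$.

*Step 3: transfer to the estimator.* Fix $0<\gamma<1/4$. Outside a set of $e$ of vanishing probability, $\mathbb P(\mathcal E^c\mid e)\le\gamma$. Condition on such an $e$.

Let $V$ be the minimum of $F$ over admissible pairs with $\|z\|\le\theta t$. These pairs form a compact set, so a finite minimum is attained. Choose a quantile $F_*\in\mathbb R\cup\{\infty\}$ with
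$$\mathbb P(V<F_*)\le2\gamma\le\mathbb P(V\le F_*).$$
By Lemma 2, with probability at least $1-4\gamma$, no feasible pair with $\|z\|\le\theta t$ has $F<F_*$. If $F_*=\infty$, this already excludes minimizers with such an error.

Suppose $F_*<\infty$. The set $\mathcal E\cap\{V\le F_*\}$ of vectors $(g,\xi)$ has Gaussian measure at least $\gamma$. By isoperimetry, its $D^{1/4}$-neighborhood has measure tending to one.

At every point of this set, Step 2 supplies a pair with $F<F_*$ that satisfies (16). Moving $(g,\xi)$ by $D^{1/4}$ changes the left side of (16) by at most $2tD^{1/4}$, so the pair remains admissible. The convex set $\{F<F_*\}$ thus contains an admissible pair w.h.p. By Lemma 2, it contains a feasible pair w.h.p.

A minimizer with error at most $\theta t$ therefore exists with probability at most $4\gamma+o(1)$. Let $\gamma\to0$.

**Part 3.** Take $t=\theta\sigma_e\sqrt{2D/n}$. The sublevel sets of $\Psi$ are now centered balls, so $\nu_{\mathcal C}=Y_t/\|Y_t\|$ and
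$$\langle\nu_{\mathcal C},g\rangle=\frac{\langle e,g\rangle+t\|g\|^2}{\|Y_t\|}=(\theta+o_P(1))\sqrt{2D}.$$
This gives the final bound in (15) for small $\delta$. The rest of the proof of part 2 is unchanged. ∎
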